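# On variable-step projection algorithms for convex problems: convergence without square-summable steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence of projection algorithms with prescribed steps $\gamma_k$ is classically derived from $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$. We show that the second condition can be weakened in every finite dimension when the variational inequality comes from a convex, possibly nonsmooth, function. Suppose that such a problem in $R^n$, $n\ge2$, is solvable, that the iterates are bounded and that $\sum\gamma_k=\infty$. If $\gamma_k=O(k^{-1/2}(\log k)^{-s})$ with $s=\frac12-\frac1{7n^2}$, then the basic projection algorithm converges to a solution. So does the relaxed algorithm under Slater's condition. For the basic algorithm on weakly sharp problems with $n\ge3$, the exact requirement is $s>\frac12-\frac1n$. With the steps $1/\sqrt k$, the basic algorithm converges in the plane without any sharpness, and can fail to converge in every dimension $n\ge3$. Finally, for normalized steps and weakly co-coercive mappings that may vanish at solutions, square summability of the step lengths is shown to be necessary.

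*Keywords:* Variational inequality; Projection; Relaxation; Subgradient method; Step-size; Weakly co-coercive

## 1. Introduction

Let $C\subseteq R^n$ be nonempty, closed and convex. The variational inequality (VI) for a mapping $f$ asks for a point $x\in C$ with

$$\langle f(x),y-x\rangle\ge0\quad\text{for all }y\in C.\tag{1.1}$$

An important case is that of the subdifferential of a convex function $h$. There (1.1) is required of some subgradient at $x$, and the solutions are the minimizers of $h$ on $C$. The simplest method for (1.1) is the basic projection algorithm

$$x^{k+1}=P_C[x^k-\gamma_kf(x^k)],\tag{1.2}$$

which in the convex case is the projected subgradient method.

Constants attached to $f$ are seldom known, so one wants steps that do not involve them. Auslender [2] took $\gamma_k=\rho_k/\|f(x^k)\|$ with prescribed lengths $\rho_k$. Fukushima [3] replaced $P_C$ by the projection onto a halfspace. Both assumed strong monotonicity. Yang [1] treated weakly co-coercive mappings, for which the solution need not be unique, under

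$$\sum_k\rho_k=\infty,\qquad\sum_k\rho_k^2<\infty.\tag{1.3}$$

Conditions of this form also underlie the convergence theorems for the subgradient method [5,6] and for paramonotone operators [7]. See [8] for recent variants of these algorithms.

Without square summability, the classical theory for convex functions only shows that the distance to a bounded solution set tends to zero [4]. The iterates might still wander along that set forever. This leaves out the steps of order $1/\sqrt k$, which are the ones suggested by complexity theory [9]. We ask how far square summability is really needed. Put

$$\beta_k(s)=k^{-1/2}\big(\log(k+2)\big)^{-s},\qquad s_n=\frac12-\frac1{7n^2}.$$

The sequence $\{\beta_k(s)\}$ is square summable exactly when $s>1/2$. For solvable convex problems, bounded iterates and $\sum\gamma_k=\infty$, we prove the following.

1. The condition $\gamma_k=O(\beta_k(s_n))$ suffices for the convergence of (1.2), and of its relaxed version under Slater's condition. No smoothness, error bound or uniqueness is assumed. In particular, $\gamma_k=1/\sqrt{k\log(k+2)}$ works in every dimension.
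2. For (1.2) on weakly sharp problems with $n\ge3$, the condition $\gamma_k=O(\beta_k(s))$ guarantees convergence if and only if $s>\frac12-\frac1n$.
3. The steps $1/\sqrt k$ guarantee convergence of (1.2) when $n=2$, and do not when $n\ge3$.

We also show that (1.3) cannot be weakened for Auslender's algorithm on the whole weakly co-coercive class. We know of no earlier convergence theorem for all convex problems with prescribed steps that are not square summable. The best exponent for general convex problems with $n\ge3$ is not determined here.

The idea is as follows. Near a kink of $h$ the iterates oscillate, and the oscillation can push them along the solution set by about $\gamma_k^2$ per step. A drift of this kind has been studied for normalized gradient descent on smooth functions in [11]. We show that convexity allows the drift to be appreciable at only a few length scales. The use of nested convex sets to build counterexamples goes back to [12,13], and the cap-volume estimate of Section 4 is in the spirit of [14].

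Section 2 proves the main theorem for the basic algorithm, and Section 3 carries it over to the relaxed one. Section 4 gives the exact results on weakly sharp problems and on the steps $1/\sqrt k$. Section 5 deals with normalized steps.

## 2. The basic projection algorithm beyond square summability

Throughout, $n\ge2$, $B$ is the closed Euclidean unit ball and $N_Z$ is the normal cone of a convex set $Z$. The letter $M$ denotes positive constants that may change from line to line. We make the following assumptions.

($A_1$) $h:R^n\to R$ is convex, and $f(x)\in\partial h(x)$ for every $x$.

($B_1$) The set $S$ of minimizers of $h$ on $C$ is nonempty. The minimum value is $h^*$.

($C_1$) $\gamma_k>0$ and $\sum\gamma_k=\infty$.

($D_1$) The generated sequence $\{x^k\}$ is bounded.

**Algorithm 1.** Choose $x^1\in C$, and for $k=1,2,\dots$ compute $x^{k+1}$ by (1.2).

**Remark.** ($D_1$) holds if $C$ is bounded. It also holds if $\gamma_k\|f(x^k)\|\to0$ and, as in [1,3], there are $z\in C$ and $\delta>0$ with $\langle f(x),x-z\rangle\ge\delta\|f(x)\|$ outside a bounded set. Indeed, short steps taken outside that set do not increase the distance to $z$. On $C$ this coercivity is automatic when $S$ is bounded, since then $h(x)\ge\max_{z+B}h$ for all distant $x\in C$.

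The first lemma is stated for the iteration $x^{k+1}=P_{C^k}[x^k-\gamma_kf(x^k)]$ with arbitrary closed convex sets $C^k\supseteq C$, so that it also serves in Section 3. Let $G\ge1$ be a Lipschitz constant of $h$ on an open ball containing all $x^k$ and $P_C(x^k)$. For $u\in C$ we have

$$\|x^{k+1}-u\|^2\le\|x^k-u\|^2-2\gamma_k\big(h(x^k)-h(u)\big)+G^2\gamma_k^2.\tag{2.1}$$

Dimension-dependent bounds on the last iterate are the subject of a question of Koren and Segal [15]. We need only the following crude form, for which no novelty is claimed.

**Lemma 2.1.** *Assume ($A_1$)–($D_1$). There is $M_0$ such that, whenever $\gamma_k$, $\operatorname{dist}[x^k,C]$ and $\|x^{k+1}-x^k\|$ are at most $t$ for $k_0\le k\le l$, we have $h(x^l)\le h(x^{k_0})+M_0t$. If these three quantities tend to zero, then every accumulation point of $\{x^k\}$ lies in $S$.*

**Proof.** Put $H=h(x^{k_0})$, $A=6G+G^2$ and $M_0=(3^n+1)A$. Suppose that $h(x^l)>H+M_0t$. For $0\le i\le3^n$, let $l_i$ be the last index in $[k_0,l]$ with $h(x^{l_i})\le H+iAt$. Put $w_i=P_C(x^{l_i})$ and $v_i=w_i-x^l$. Then

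$$h(w_i)\le H+(iA+G)t,\qquad h(x^k)\ge H+(iA-G)t\quad(l_i\le k\le l).$$

The first inequality gives $\|v_i\|\ge5t$.

For $i'<i$, add (2.1) with $u=w_i$ to (2.1) with $u=w_{i'}$, and sum over $l_i\le k<l$. Since $A\ge4G+G^2$, we get

$$\|v_i\|^2+\|v_{i'}\|^2\le t^2+\big(\|v_i-v_{i'}\|+t\big)^2.$$

Hence

$$\langle v_i,v_{i'}\rangle\le t^2+t(\|v_i\|+\|v_{i'}\|)<\tfrac12\|v_i\|\|v_{i'}\|.$$

We have found $3^n+1$ unit vectors at mutual distances greater than 1, which a comparison of volumes excludes.

For the last assertion, (2.1) with $u\in S$ gives $\liminf h(x^k)\le h^*$. The first assertion then gives $\limsup h(x^k)\le h^*$. □

The next lemma replaces an oblique projection by an orthogonal one. A real polynomial is called *stable* if it does not vanish when all its variables have positive imaginary part. We use two known facts.

* If $H_1,\dots,H_q$ are symmetric positive semidefinite, then $\det(\sum z_iH_i)$ is stable or zero. This property survives differentiation and the substitution of a real number for a variable [17].
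* If $F$ is stable and positive on the nonnegative orthant, then $\partial_1F/F$ is nonincreasing there in each variable [16, Section 5].

**Lemma 2.2.** *Let $R^n=V\oplus U$, let $T$ be the projection onto $V$ along $U$, and let $\Gamma>1$. Let $X$ and $Y_1,\dots,Y_q$ be symmetric positive semidefinite, with ranges $V$ and $U$ respectively, and suppose $Y_{\nu+1}\succeq\Gamma^2Y_\nu$. Put $\mathcal E_\nu=(X+Y_\nu)^{1/2}B$. Then for all but at most $n^2$ indices $\nu$ there is an orthogonal projection $\Pi$ such that*

$$(\Pi-T)\mathcal E_\nu\subseteq M\Gamma^{-1/2}\mathcal E_\nu,$$

*where $M$ depends only on $n$.*

**Proof.** If $U$ or $V$ is zero, take $\Pi=T$. Otherwise let $Y\succeq0$ have range $U$. Choose an invertible matrix $W=[W_V,W_U]$ with $X=W_VW_V^T$ and $Y=W_UW_U^T$, and let $\mathcal U$ index the columns of $W_U$. Then

$$\det(\lambda I+xX+yY)=\sum_{a,b}c_{a,b}(Y)\lambda^{n-a}x^{a-b}y^b,\qquad c_{a,b}(Y)=\sum_{|J|=a,\ |J\cap\mathcal U|=b}\det(W^TW)_{JJ}.$$

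For fixed $a$, the coefficient $c_{a,b}$ is positive on an interval of values of $b$ that does not depend on $Y$. Consider the ratios $c_{a,b+1}/c_{a,b}$ of consecutive positive coefficients. There are at most $n^2$ of them. They are nonincreasing in $b$ by Newton's inequalities, since $\sum_bc_{a,b}y^b$ is stable and so has real roots.

Each ratio is homogeneous of degree one in $Y$. It is also nondecreasing in $Y$. To see this, let $H\succeq0$ have range in $U$. Apply $\partial_\lambda^{n-a}\partial_x^{a-b-1}$ to $\det(\lambda I+xX+Y+wH)$ and set $\lambda=0$. The result $F(x,w)$ is stable and positive for $x,w\ge0$. At $x=0$, the quotient $\partial_xF/F$ is a fixed positive multiple of $c_{a,b}(Y+wH)/c_{a,b+1}(Y+wH)$, and it is nonincreasing in $w$.

Thus each ratio grows by a factor at least $\Gamma^2$ from $Y_\nu$ to $Y_{\nu+1}$, and lies in $(\Gamma^{-1},\Gamma)$ for at most one $\nu$. Discard these indices and fix any other $Y=Y_\nu$. For each $a$ there is now $b(a)$ with $c_{a,b}\le\Gamma^{-1}c_{a,b(a)}$ for all $b\ne b(a)$.

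Let $e_1,\dots,e_n$ be orthonormal eigenvectors of $W^TW$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Let $p_J$ be the $a\times a$ minors of $[e_1,\dots,e_a]$, so that $\sum p_J^2=1$. The Cauchy–Binet formula gives

$$\det(W^TW)_{JJ}\ge\lambda_1\cdots\lambda_a\,p_J^2,\qquad\sum_bc_{a,b}\le2^n\lambda_1\cdots\lambda_a.$$

So the sum of $p_J^2$ over the sets with $|J\cap\mathcal U|\ne b(a)$ is at most $M/\Gamma$.

The matrix $T_0=W^{-1}TW$ deletes the coordinates in $\mathcal U$. Also, $\sum_{J\ni i}p_J^2$ is the squared norm of the $i$th row of $[e_1,\dots,e_a]$. Therefore

$$\sum_{a'\le a}\|(I-T_0)e_{a'}\|^2=\sum_J|J\cap\mathcal U|\,p_J^2=b(a)+O(1/\Gamma).$$

It follows that each $\|(I-T_0)e_a\|^2$ is within $M/\Gamma$ of 0 or 1. Let $\Pi_0$ be the orthogonal projection onto the span of those $e_a$ for which this number is at most $1/2$. Then $\|\Pi_0-T_0\|\le M\Gamma^{-1/2}$.

The vectors $We_a$ are mutually orthogonal, so $\Pi=W\Pi_0W^{-1}$ is an orthogonal projection. Since $WB=\mathcal E_\nu$, it has the required property. □

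We now come to the key estimate. Let $Z\subseteq R^n\times R^m$ be closed and convex, with $0\in Z$ and $1\le m\le n+1$. Fix $R_0\ge1$. A finite sequence $x^0,\dots,x^N$ in $R_0B$ is called a *$j$-run* if for every $k<N$ there are $\xi^k,\zeta^k\in R^m$ with $(x^k,\xi^k)\in Z$ and

$$(x^k-x^{k+1},\zeta^k)\in N_Z(x^k,\xi^k),\qquad\|x^k-x^{k+1}\|,\ \|\xi^k\|,\ \|\zeta^k\|\le2^{-j}.\tag{2.2}$$

Testing the normal vector against $0\in Z$ gives

$$\|x^N\|^2\le\|x^0\|^2+3N4^{-j}.\tag{2.3}$$

This is the classical estimate that leads to square summability. At most scales it is far from tight.

**Lemma 2.3.** *Let $p=(n+1)(3n+2)/2$ and $0<\varepsilon\le\eta\le1/(10n)$. For all but at most $M\eta^{-p}\log^{n+1}(1/\varepsilon)$ positive integers $j$, every $j$-run satisfies*

$$\|x^N\|^2\le\|x^0\|^2+M\eta N4^{-j}+M\varepsilon.\tag{2.4}$$

*Here $M$ depends only on $n$ and $R_0$.*

**Proof.** We use John's theorem [18]. For a convex body $L\subset R^\nu$ there are a point $b$ and a centered ellipsoid $E$ with $b+E\subseteq L\subseteq b+\nu E$. If $L=-L$, one may take $b=0$ and replace $\nu$ by $\sqrt\nu$.

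Put

$$A_j=\{(x,\xi)\in2^jZ:\ \|x\|\le2^jR_0,\ \|\xi\|\le1\},\qquad\hat A_j=A_j+B\times B.$$

Let $L_j$ be the projection of $\hat A_j$ onto $R^n$, and let $D_j=L_j-L_j$. All these compact convex sets increase with $j$, and

$$B\subseteq L_j\subseteq D_j\subseteq2^{j+2}R_0B.$$

For a linear map $T$ on $R^n$, write $\hat T(x,\xi)=(Tx,\xi)$. Call $j$ *good* if there are an integer $1\le i\le j-\log_2(1/\varepsilon)$, a linear map $T$, an orthogonal projection $\Pi$ and a point $o=(o_x,o_\xi)\in\hat A_i$ such that

$$\text{(a) }(I-T)D_i\subseteq\varepsilon D_j,\qquad\text{(b) }(\Pi-T)D_j\subseteq\varepsilon D_j,\qquad\text{(c) }\hat TA_j\subseteq\hat T\big(A_i+\eta(\hat A_i-o)\big).$$

We show that (2.4) holds for good $j$, and then count the other indices.

*Step 1: good indices.* Multiply the run by $2^j$. A single step goes from $x$ to $x-d$, where $(x,\xi)\in A_j$, the vector $(d,\zeta)$ is normal to $2^jZ$ at $(x,\xi)$, and $\|d\|,\|\zeta\|\le1$. Put $\sigma=\langle d,x\rangle+\langle\zeta,\xi\rangle\ge0$. The linear form $(d,\zeta)$ is at most $\sigma$ on $A_j$, at most $2^{i-j}\sigma\le\varepsilon\sigma$ on $A_i$, and at most $\varepsilon\sigma+2$ on $\hat A_i$.

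By John's theorem there is $b\in L_j$, independent of the step, with $b+\frac1{2n}D_j\subseteq L_j$. Since $\langle d,\cdot\rangle\le\sigma+2$ on $L_j$,

$$|d|:=\max_{w\in D_j}\langle d,w\rangle\le2n\big(\sigma+2-\langle d,b\rangle\big).\tag{2.5}$$

By (c) there is $y$ with $Ty=Tx$ and $(y,\xi)\in A_i+\eta(\hat A_i-o)$. Then $y\in2D_i$. Since $\|o_\xi\|\le2$,

$$\langle d,x-y\rangle=\sigma-\langle d,y\rangle-\langle\zeta,\xi\rangle\ge(1-2\varepsilon)\sigma-4\eta+\eta\langle d,o_x\rangle.$$

By (a) and (b),

$$\Pi x-y=(\Pi-T)x-(I-T)y\in3\varepsilon D_j,\qquad(I-\Pi)d\in2\varepsilon D_j.\tag{2.6}$$

In particular $\|(I-\Pi)d\|^2=\langle d,(I-\Pi)d\rangle\le2\varepsilon|d|$. Put $a=2\eta o_x+16n\varepsilon b$. Using (2.5) and $\varepsilon\le1/(10n)$, we obtain

$$\begin{aligned}\|(I-\Pi)(x-d)\|^2-\|(I-\Pi)x\|^2&\le-2(1-2\varepsilon)\sigma+8\eta-2\eta\langle d,o_x\rangle+8\varepsilon|d|\\&\le(8+32n)\eta-\langle d,a\rangle.\end{aligned}$$

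The last term telescopes along the run. Since $\|a\|\le M\varepsilon2^j$, its total contribution is at most $M\varepsilon4^j$. By (2.6), $\|\Pi x\|$ and $\|\Pi(x-d)\|$ are at most $M\varepsilon2^j$. Summing over the run and dividing by $4^j$ gives (2.4).

*Step 2: a recursion for the other indices.* Let $\mathcal B$ be any set of indices that are not good and are at least $\log_2(1/\varepsilon)$ apart. It is enough to prove $|\mathcal B|\le M\eta^{-p}\log^n(1/\varepsilon)$.

For $0\le r\le n$ and $\Lambda\ge2$, consider the intervals $[i_0,i_1]$ such that

$$D_{i_1}\subseteq\Lambda D_{i_0}+U\quad\text{for some subspace }U\text{ of dimension }r.\tag{2.7}$$

Let $\mathcal N_r(\Lambda)$ be the supremum of 1 and of the numbers $|\mathcal B\cap[i_0,i_1]|$ over these intervals. Put $\mathcal N_{-1}=1$. We claim that

$$\mathcal N_r(\Lambda)\le M\eta^{-(n-r+m)}(\log\Lambda)\,\mathcal N_{r-1}(M\Lambda^3\varepsilon^{-2}).\tag{2.8}$$

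Every interval satisfies (2.7) with $r=n$ and $\Lambda=2$, and $\sum_{r=0}^n(n-r+m)\le p$. So iterating (2.8) proves the lemma.

Fix an interval satisfying (2.7), and let $E$ be the John ellipsoid of $D_{i_0}$. Let $T$ be the projection with kernel $U$ that is orthogonal for the inner product defined by $E$. Let $V$ be its range and put $E_V=TE\subseteq D_{i_0}$. For $j$ in the interval, let $F_j$ be the John ellipsoid of $D_j\cap U$ in $U$. Then

$$TD_j\subseteq\sqrt n\Lambda E_V,\qquad(I-T)D_j\subseteq2n\Lambda F_j,\qquad\tfrac12(E_V+F_j)\subseteq D_j\subseteq2n\Lambda(E_V+F_j).\tag{2.9}$$

Put $\Gamma=(M_1\Lambda/\varepsilon)^2$, where $M_1=M_1(n)$ is large. Suppose that $i<j$ and $\Gamma F_i\not\subseteq F_j$, which is impossible if $r=0$. Simultaneous diagonalization of the two ellipsoids gives a subspace $U'$ of dimension $r-1$ with $F_j\subseteq\Gamma F_i+U'$. Hence $D_j\subseteq4n\Lambda\Gamma D_i+U'$, and $[i,j]$ contains at most $\mathcal N'=\mathcal N_{r-1}(4n\Lambda\Gamma)$ elements of $\mathcal B$. This number is finite by induction on $r$.

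Select every $\mathcal N'$th element of $\mathcal B\cap[i_0,i_1]$, starting with the first. Any two consecutive selected indices $i<j$ satisfy $\Gamma F_i\subseteq F_j$. By (2.9), they satisfy (a).

Write $E_V=X^{1/2}B$ and $F_j=Y_j^{1/2}B$, and apply Lemma 2.2 to the selected indices. We have $\mathcal E_j\subseteq E_V+F_j\subseteq\sqrt2\,\mathcal E_j$. So (2.9) and the choice of $\Gamma$ give (b), with at most $n^2$ exceptions. Since no selected index is good, in all other cases (c) fails for every $o\in\hat A_i$.

*Step 3: counting the failures of (c).* The sets $K_j=\hat T\hat A_j$ are increasing convex bodies in $V\times R^m$, a space of dimension $\nu=n-r+m$. They lie in $\sqrt n\Lambda E_V\times2B$. The body $K_{i_0}$ projects onto $TL_{i_0}$, which contains a translate of $\frac1{2n}E_V$, and each of its fibers contains a unit ball. Hence

$$\operatorname{vol}K_{i_1}\le M\Lambda^n\operatorname{vol}K_{i_0}.\tag{2.10}$$

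Suppose (c) fails for $i<j$, with $o$ chosen so that $\bar o=\hat To$ is the John center of $K_i$. The cancellation law for Minkowski sums of compact convex sets [18], applied to the summand $\hat T(B\times B)$, shows that $K_j\not\subseteq K_i+\eta(K_i-\bar o)$.

Let $g$ be the gauge of $K_i-\bar o$, and choose $w\in K_j$ with $g(w-\bar o)>1+\eta$. John's theorem gives $g(-v)\le\nu g(v)$. With $\theta=\eta/(\nu+3)$, every point $w'$ of $(1-\theta)w+\theta K_i$ therefore satisfies

$$g(w'-\bar o)\ge(1-\theta)(1+\eta)-\theta\nu>1.$$

So this set lies in $K_j\setminus K_i$, and $\operatorname{vol}K_j\ge(1+\theta^\nu)\operatorname{vol}K_i$.

By (2.10) there are at most $M\eta^{-\nu}\log\Lambda$ selected indices. This proves (2.8). □

**Theorem 2.1.** *Assume ($A_1$)–($D_1$) and $\gamma_k=O(\beta_k(s_n))$. Then the sequence generated by Algorithm 1 converges to a point of $S$.*

**Proof.** Write $s=s_n$ and $\beta_k=\beta_k(s)$. By Lemma 2.1 the sequence has an accumulation point in $S$. Translate it to the origin, and choose $R_0\ge1$ bounding all $\|x^k\|$.

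We have $x^k-x^{k+1}=\gamma_kf(x^k)+v^k$, where $v^k\in N_C(x^{k+1})$ and $\|v^k\|\le G\gamma_k$. Put

$$Z=\{(x,\xi_1,\xi_2)\in R^n\times R\times R^n:\ h(x)-h^*\le\xi_1,\ x+\xi_2\in C\},$$

$$\xi^k=\big(h(x^k)-h^*,\ x^{k+1}-x^k\big),\qquad\zeta^k=(-\gamma_k,v^k).$$

Then $0\in Z$, the inclusion in (2.2) holds, and

$$\gamma_k,\quad\operatorname{dist}[x^k,C],\quad\|x^{k+1}-x^k\|,\quad\|\zeta^k\|,\quad\|\xi_2^k\|,\quad(-\xi_1^k)_+\quad\text{are all }O(\beta_k).\tag{2.11}$$

The rest of the proof uses only these facts, (2.1) and Lemma 2.1.

For a large constant $K$, divide the large indices into the blocks

$$I_j=\{k:\ 2^{-j-1}<K\beta_k\le2^{-j}\},\qquad|I_j|=O(4^jj^{-2s}).\tag{2.12}$$

On $I_j$ the quantities in (2.11) are at most $t=M2^{-j}/K$, with $M$ independent of $K$.

Consider any string of consecutive steps in $I_j$. As long as $h(x^k)-h^*>G^2t$, inequality (2.1) shows that $\|x^k\|$ does not increase. Once $h(x^k)-h^*\le G^2t$, Lemma 2.1 keeps $h(x^k)-h^*$ below $(G^2+M_0)t$ for the rest of the string. If $K$ is large enough, this remaining part is a $j$-run.

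Let $\Delta_j\ge0$ be the largest increase of $\|x^k\|^2$ over a string in $I_j$. For large $J$, apply Lemma 2.3 with $\eta=J^{-1/(p+1)}$ and $\varepsilon=J^{-2}$, and use (2.3) at the exceptional indices. We get

$$\begin{aligned}\sum_{J\le j<2J}\Delta_j&\le MJ^{-2s}\big(J\eta+\eta^{-p}\log^{n+1}J\big)+MJ^{-1}\\&\le MJ^{1-2s-1/(p+1)}\log^{n+1}J+MJ^{-1}.\end{aligned}$$

Since $2(p+1)=3n^2+5n+4<7n^2$, the exponent $1-2s-1/(p+1)$ is negative. Letting $J$ run through the powers of 2 gives $\sum\Delta_j<\infty$.

For $k\in I_j$ and $l\ge k$ we have $\|x^l\|^2\le\|x^k\|^2+\sum_{i\ge j}\Delta_i$. Since the origin is an accumulation point, $x^l\to0$. □

## 3. The relaxed projection algorithm

We now replace $P_C$ by Fukushima's halfspace projection [3]. This requires one more assumption.

($A_2$) $C=\{x:c(x)\le0\}$, where $c:R^n\to R$ is convex and $c(\hat x)<0$ for some $\hat x$.

**Algorithm 2.** Choose $x^1\in R^n$. For $k=1,2,\dots$, take $g^k\in\partial c(x^k)$ and put

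$$C^k=\{x:\ c(x^k)+\langle g^k,x-x^k\rangle\le0\},\qquad x^{k+1}=P_{C^k}[x^k-\gamma_kf(x^k)].$$

The following estimate is essentially that of [3].

**Lemma 3.1.** *Under ($A_2$) and ($D_1$) there is $q\in(0,1)$ such that*

$$\operatorname{dist}[x^{k+1},C]\le q\operatorname{dist}[x^k,C]+\gamma_k\|f(x^k)\|.$$

**Proof.** Moving from $x^k$ towards $\hat x$ shows that $\operatorname{dist}[x^k,C]\le Mc(x^k)_+$. Since $\{g^k\}$ is bounded, it follows that $\operatorname{dist}[x^k,C]\le M\operatorname{dist}[x^k,C^k]$. As $C\subseteq C^k$,

$$\operatorname{dist}[P_{C^k}(x^k),C]^2\le\operatorname{dist}[x^k,C]^2-\operatorname{dist}[x^k,C^k]^2\le q^2\operatorname{dist}[x^k,C]^2.$$

The lemma follows because $P_{C^k}$ is nonexpansive. □

**Theorem 3.1.** *Assume ($A_1$)–($D_1$), ($A_2$) and $\gamma_k=O(\beta_k(s_n))$. Then the sequence generated by Algorithm 2 converges to a point of $S$.*

**Proof.** Write $\beta_k=\beta_k(s_n)$. Since $\beta_{k+1}/\beta_k\to1$, Lemma 3.1 gives $\operatorname{dist}[x^k,C]=O(\beta_k)$. Hence $\|x^{k+1}-x^k\|$, $c(x^k)_+$ and $(h^*-h(x^k))_+$ are also $O(\beta_k)$. By Lemma 2.1 we may assume that the origin is an accumulation point and lies in $S$.

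Write $x^k-x^{k+1}=\gamma_kf(x^k)+\lambda_kg^k$, where $\lambda_k\ge0$, and $\lambda_k=0$ if the projection does not move its argument. If $\lambda_k>0$, then $x^{k+1}$ lies on the boundary of $C^k$, so $|c(x^k)|=O(\beta_k)$. For large $k$ of this kind, the inequality $c(\hat x)\ge c(x^k)+\langle g^k,\hat x-x^k\rangle$ bounds $\|g^k\|$ away from zero. Thus $\lambda_k=O(\beta_k)$.

Put

$$Z=\{(x,\xi_1,\xi_2)\in R^n\times R^2:\ h(x)-h^*\le\xi_1,\ c(x)\le\xi_2\},$$

$\zeta^k=(-\gamma_k,-\lambda_k)$ and $\xi_1^k=h(x^k)-h^*$. Let $\xi_2^k=c(x^k)$ if $\lambda_k>0$, and $\xi_2^k=c(x^k)_+$ otherwise. Then $0\in Z$, and both the inclusion in (2.2) and the bounds (2.11) hold. The rest of the proof of Theorem 2.1 applies unchanged. □

## 4. The critical exponent

The problem is called *weakly sharp* [10] if there is $\mu>0$ such that $h(x)-h^*\ge\mu\operatorname{dist}[x,S]$ for all $x\in C$. For these problems we can find the exact exponent.

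In the next lemma, suppose that $S$ is not a single point and has the origin in its relative interior. Let $Q$ be the orthogonal projection onto the span of $S$, and let $\Pi=I-Q$. Choose $r>0$ with $2rQB\subseteq S$.

**Lemma 4.1.** *Let $\phi:R^n\to R$ be convex and vanish on $S$, and let $R_0>0$. There are $\eta_j\ge0$ with $\sum\eta_j^{n/2}<\infty$ such that, for all large $j$,*

$$\langle g,Qx\rangle\ge r\|Qg\|-\eta_j2^{-j}$$

*whenever $\|x\|\le R_0$, $\|\Pi x\|\le2^{-j}$ and $g\in\partial\phi(x)$.*

**Proof.** For $e\ge0$, the set $\partial_e\phi(0)=\{g:\phi\ge\langle g,\cdot\rangle-e\}$ is compact and convex. Its elements satisfy $\|Qg\|\le e/(2r)$.

Choose $\theta>0$ with $\theta(1+R_0/(2r))\le1/4$. The sets $K_i=\Pi\,\partial_{\theta^i}\phi(0)$, $i\ge0$, decrease, and we may regard them as subsets of $R^{n-1}$. Let $\delta_i$ be the Hausdorff distance between $K_i$ and $K_{i+1}$. The set $(K_i+B)\setminus(K_{i+1}+B)$ contains a cap of height $\min\{\delta_i,1\}$ of a unit ball in $R^{n-1}$. The volume of this cap is of order $\min\{\delta_i,1\}^{n/2}$. Hence $\sum\delta_i^{n/2}<\infty$.

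Given $x$ and $g$, put $e=\langle g,x\rangle-\phi(x)\ge0$, so that $g\in\partial_e\phi(0)$. For any $g'\in\partial_{\theta e}\phi(0)$ we have $\langle g,x\rangle-e\ge\langle g',x\rangle-\theta e$. Therefore

$$\langle g,Qx\rangle\ge\tfrac34e-2^{-j}\|\Pi(g-g')\|.\tag{4.1}$$

If $e=0$, then $Qg=0$ and there is nothing to prove. If $e>1$ and $j$ is large, take $g'\in\partial\phi(0)$. Then (4.1) gives $\langle g,Qx\rangle\ge e/2\ge r\|Qg\|$.

Now let $\theta^{i+1}<e\le\theta^i$. We can choose $g'$ with $\|\Pi(g-g')\|\le\delta_i+\delta_{i+1}$. The same conclusion follows unless

$$2^j\theta^{i+1}\le4(\delta_i+\delta_{i+1}).\tag{4.2}$$

In any case, $r\|Qg\|-\langle g,Qx\rangle\le M\theta^i$. So let $\eta_j$ be the supremum of $M2^j\theta^i$ over the $i$ satisfying (4.2), and zero if there are none. Summing a geometric series in $j$ for each $i$ gives

$$\sum_j\eta_j^{n/2}\le M\sum_i(\delta_i+\delta_{i+1})^{n/2}<\infty.\qquad\square$$

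**Theorem 4.1.** *Assume ($A_1$)–($D_1$) and $\gamma_k=O(\beta_k(s))$. The sequence generated by Algorithm 1 converges to a point of $S$ in each of the following cases:*

(i) *$n\ge3$, $s>\frac12-\frac1n$ and the problem is weakly sharp;*

(ii) *$n=2$ and $s\ge0$.*

**Proof.** If $S$ is a single point, use Lemma 2.1. Otherwise it suffices to show that $\|x^k-z\|$ converges for every $z$ in the relative interior of $S$. This extends by continuity to all $z\in S$, and we may then take for $z$ an accumulation point. So let $z=0$ and $h^*=0$.

We first show that there is $M_1$ such that, for large $k$,

$$\|\Pi x^k\|\ge M_1\gamma_k\quad\Longrightarrow\quad\|x^{k+1}\|\le\|x^k\|.\tag{4.3}$$

In case (i) this follows from (2.1), since $h(x^k)\ge\mu\|\Pi x^k\|$. In case (ii), put $g=f(x^k)$. As $h(x^k)\ge0$, we have $\langle g,x^k\rangle\ge2r\|Qg\|$. As $\Pi$ has rank at most one,

$$\|\Pi g\|\,\|\Pi x^k\|=|\langle g,\Pi x^k\rangle|\le\langle g,x^k\rangle+R_0\|Qg\|\le M\langle g,x^k\rangle.$$

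Thus $\gamma_k\|g\|^2\le G\gamma_k(\|Qg\|+\|\Pi g\|)\le2\langle g,x^k\rangle$ when $M_1$ and $k$ are large. This proves (4.3).

Take the blocks (2.12), with $K$ so large that $M_1\gamma_k$ and $\|x^{k+1}-x^k\|$ are at most $2^{-j-2}$ on $I_j$. Put

$$\Psi_j(x)=\|Qx\|^2+\max\{\|\Pi x\|^2,4^{-j-1}\},$$

and let $k\in I_j$ with $j$ large. If $\|\Pi x^{k+1}\|\ge2^{-j-1}$, then (4.3) gives $\Psi_j(x^{k+1})\le\Psi_j(x^k)$.

Otherwise both $\|\Pi x^k\|$ and $\|\Pi x^{k+1}\|$ are at most $2^{-j}$. Write $x^{k+1}=x^k-\gamma_k(g+v)$ with $g=f(x^k)$. Then $v\in N_C(x^{k+1})$ and $\|v\|\le G$, so $v$ is a subgradient of $G\operatorname{dist}[\cdot,C]$ at $x^{k+1}$. Apply Lemma 4.1 to this function and to $h$, and let $\eta_j$ be the sum of the two resulting sequences. We obtain

$$\begin{aligned}\|Qx^{k+1}\|^2&\le\|Qx^k\|^2-2\gamma_k\langle g,Qx^k\rangle+\gamma_k^2\|Qg\|^2-2\gamma_k\langle v,Qx^{k+1}\rangle\\&\le\|Qx^k\|^2+M\eta_j4^{-j}.\end{aligned}$$

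In both situations, $\Psi_j(x^{k+1})\le\Psi_j(x^k)+M\eta_j4^{-j}$. Also $\Psi_{j+1}\le\Psi_j$. The total of these errors is at most $M\sum\eta_jj^{-2s}$. In case (ii) it is finite because $\sum\eta_j<\infty$. In case (i) it is finite by Hölder's inequality, because $2sn/(n-2)>1$. Hence $\|x^k\|$ converges. □

To see that the exponent is exact, we make the subgradients follow a long path that peels a ball layer by layer.

**Lemma 4.2.** *Let $n\ge3$. There are $p_1,p_2,\ldots\in R^{n-1}$ with nonincreasing norms in $[1,2]$ and with $\langle p_i,p_{i+1}\rangle>0$, such that the numbers $\kappa_i=\langle p_i,p_i-p_{i+1}\rangle$ satisfy:*

(a) *$0<\kappa_i\le2/5$, and $\kappa_l\le M\kappa_i$ for $l\ge i$;*

(b) *$\|p_i\|^2-|\langle p_i,p_l\rangle|\ge\frac54\kappa_i$ for $l\ge i+2$;*

(c) *$\sum_i\kappa_i\,i^{-(n-2)/n}=\infty$.*

**Proof.** The grid $\{0,\dots,N\}^{n-2}$ contains a path from the origin whose number of vertices is of order $N^{n-2}$, and in which nonconsecutive vertices are at least $\sqrt2$ apart. This follows by induction on the dimension. Put copies of the lower-dimensional path in every second layer, traverse them alternately forwards and backwards, and join them through single vertices.

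Scale this path by a small $\sigma$, taking for $N$ the integer part of a small fixed multiple of $1/\sigma$. Transfer it to the unit sphere of $R^{n-1}$ by the exponential map at any prescribed starting point. This map is nearly isometric on a small ball. We get a path of unit vectors, whose number is of order $\sigma^{2-n}$, with

$$0.4\sigma^2\le1-\langle\omega,\omega'\rangle\le0.6\sigma^2$$

for consecutive vectors, and $1-|\langle\omega,\omega'\rangle|\ge0.9\sigma^2$ for all other distinct pairs.

For $m\ge m_0$, with $m_0$ large, put

$$\sigma_m=m^{-1/2}(\log m)^{-3/4},\qquad a_m=\prod_{l\ge m}(1-\sigma_l^2)^{-1}.$$

Layer $m$ is such a path with $\sigma=\sigma_m$, multiplied by $a_m$. Each layer starts in the direction in which the preceding one ends. Let $\{p_i\}$ list the layers in order.

If $p_i$ is in layer $m$ and is not its last point, then $\kappa_i/(a_m^2\sigma_m^2)\in[0.4,0.6]$, while the left side of (b) is at least $0.9a_m^2\sigma_m^2$. If $p_i$ is the last point, then $\kappa_i=a_m^2\sigma_m^2$, while the left side of (b) is at least $\kappa_i+0.4a_ma_{m+1}\sigma_{m+1}^2$. This gives (a) and (b).

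The indices in layer $m$ are $O(m\sigma_m^{2-n})$. So this layer contributes to (c) at least a fixed multiple of

$$\sigma_m^{4-n}\big(m\sigma_m^{2-n}\big)^{-(n-2)/n}=m^{-1}(\log m)^{-3/n}.$$

These terms have infinite sum. □

**Theorem 4.2.** *Let $n\ge3$ and $0\le s\le\frac12-\frac1n$. There are a Lipschitz convex function $h$ on $C=R^n$, a choice of subgradients $f$ and a starting point with the following properties. The problem is weakly sharp and $S$ is a compact segment. Algorithm 1 with $\gamma_k=\beta_k(s)$ generates a bounded sequence that never meets $S$ and does not converge. In particular, this happens for $\gamma_k=1/\sqrt k$.*

**Proof.** We first prescribe the iterates and then construct $h$. Write $x=(u,y)\in R\times R^{n-1}$ and $\beta_k=\beta_k(s)$.

The function $t^{-1/2}(\log(t+2))^{-s}$ is completely monotone. So $\{\beta_k\}$ and $\{\beta_k-\beta_{k+1}\}$ are convex and decrease to zero. The alternating sum of such a sequence lies between its first term and half of it. Hence the numbers $r_k=\sum_{l\ge0}(-1)^l\beta_{k+l}$ satisfy

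$$r_k+r_{k+1}=\beta_k,\qquad\frac{\beta_k}2\le r_k\le\beta_k,\qquad r_k-r_{k+1}\ge\frac{r_k}{8k}.\tag{4.4}$$

Take $p_i$ and $\kappa_i$ from Lemma 4.2. Put $k_0=0$, and for $i\ge1$ put $k_i=L^i$ and $t_i=r_{k_i}$. Since $t_{i+1}\le2L^{-1/2}t_i$, we can fix an integer $L\ge4$ with

$$\sum_{l>i}t_l\kappa_l\le t_i\kappa_i/8\quad\text{for all }i.\tag{4.5}$$

Fix $0<\varepsilon\le1/8$ with $\varepsilon(2+\log L)\le1/2$. Let $\tau_i=\pm\varepsilon t_i\kappa_i$, where the signs are chosen below.

For $k_{i-1}<k\le k_i$, put $y^k=(-1)^kr_kp_i$ and

$$g^k=\begin{cases}\big(\tau_i,(-1)^kp_i\big),&k<k_i,\\[4pt]\dfrac{r_k}{\beta_k}\big(\tau_i,(-1)^kp_i\big)+\dfrac{r_{k+1}}{\beta_k}\big(\tau_{i+1},(-1)^kp_{i+1}\big),&k=k_i.\end{cases}$$

By (4.4), the recursion $x^{k+1}=x^k-\beta_kg^k$ started at $(0,y^1)$ produces points $x^k=(u^k,y^k)$ with exactly these $y^k$.

We have $|u^{k+1}-u^k|\le\varepsilon/k$, so $u^k$ moves by at most $1/2$ between the indices $k_{i-1}$ and $k_i$. All steps with $k_{i-1}<k\le k_i$ move $u^k$ in the direction of $-\tau_i$. Together they move it by at least a fixed multiple of $\kappa_ik_i\beta_{k_i}^2$, and hence of $\kappa_ii^{-2s}$. These amounts have infinite sum by Lemma 4.2(c).

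Choose the signs so that $u^k$ rises until some $u^{k_i}\ge1/2$, then falls until some $u^{k_i}\le-1/2$, and so on. Then $|u^k|\le1$, and $\{u^k\}$ does not converge.

Now put $S=[-1,1]\times\{0\}$ and define

$$\psi_l(u)=t_l\kappa_l-(\tau_l-\tau_{l+1})(u-u^{k_l}),\qquad h_i(u,y)=|\langle p_i,y\rangle|-\sum_{l\ge i}\psi_l(u),$$

$$h(x)=\max\Big\{\tfrac12\operatorname{dist}[x,S],\ \sup_ih_i(x)\Big\}.$$

The functions $h_i$ are convex and uniformly Lipschitz, and $\partial h_i/\partial u=\tau_i$. For $|u|\le1$ we have $0\le\psi_l(u)\le2t_l\kappa_l$. So $h$ is finite, convex and Lipschitz, vanishes on $S$, and is weakly sharp with solution set $S$.

It remains to verify that $g^k\in\partial h(x^k)$. By (4.4),

$$|u^k-u^{k_l}|\le\min\{2,|\log(r_k/t_l)|\}\le4|r_k/t_l-1|.$$

Thus $|\psi_l(u^k)-t_l\kappa_l|\le\kappa_l|r_k-t_l|$, and so

$$\psi_l(u^k)\le r_k\kappa_l\quad(k\le k_l),\qquad\psi_l(u^k)\ge r_k\kappa_l\quad(k\ge k_l).\tag{4.6}$$

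Let $k_{i-1}<k\le k_i$, and evaluate all functions at $x^k$. We compare $h_i$ with each of the other pieces of $h$.

* We have $h_i-h_{i+1}=r_k\kappa_i-\psi_i\ge0$, with equality at $k=k_i$.
* For $l\ge i+2$, Lemma 4.2(b), (4.5) and (4.6) give
$$h_i-h_l\ge\tfrac54r_k\kappa_i-\psi_i-\tfrac14t_i\kappa_i\ge0.$$
* For $l<i$, we have $|\langle p_l,p_i\rangle|-\|p_i\|^2\le\|p_i\|(\|p_l\|-\|p_i\|)\le\sum_{l\le\nu<i}\kappa_\nu$. Hence, by (4.6),
$$h_l-h_i\le\sum_{l\le\nu<i}(r_k\kappa_\nu-\psi_\nu)\le0.$$
* Finally, $h_i\ge r_k(\|p_i\|^2-\frac54\kappa_i)\ge\frac12\|y^k\|=\frac12\operatorname{dist}[x^k,S]$.

So $h_i$ attains the maximum at $x^k$, and so does $h_{i+1}$ when $k=k_i$. Therefore $g^k\in\partial h(x^k)$. The numbers $\|y^k\|$ are positive and strictly decreasing, so the iterates are distinct and lie outside $S$. We may thus set $f(x^k)=g^k$. □

## 5. An application to normalized steps

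We return to the rule $\gamma_k=\rho_k/\|f(x^k)\|$ of [1–3], where the iteration stops if $f(x^k)=0$. Whether (1.3) can be weakened depends on whether $f$ may vanish at solutions.

**Theorem 5.1.** *Assume ($A_1$) and ($B_1$), and suppose that $C$ contains no unconstrained minimizer of $h$. Let $\rho_k>0$, $\sum\rho_k=\infty$ and $\rho_k=O(\beta_k(s_n))$. Then every infinite bounded sequence generated with normalized steps by Algorithm 1, or by Algorithm 2 under ($A_2$), converges to a point of $S$.*

**Proof.** We have $\operatorname{dist}[x^k,C]\to0$, by Lemma 3.1 in the relaxed case. The graph of $\partial h$ is closed, and $0\notin\partial h(x)$ for $x\in C$. Hence $\liminf\|f(x^k)\|>0$. So $\gamma_k$ has the same order as $\rho_k$, and Theorem 2.1 or Theorem 3.1 applies. □

Following [1], call $f$ *weakly co-coercive* on $C$ if there is a positive continuous function $g$ such that

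$$\langle f(x)-f(y),x-y\rangle\ge g(x,y)\|f(x)-f(y)\|^2\quad\text{for all }x,y\in C.$$

**Theorem 5.2.** *Let $n\ge2$, $\rho_k>0$, $\rho_k\to0$ and $\sum\rho_k=\infty$. The following are equivalent.*

(i) *$\sum\rho_k^2<\infty$.*

(ii) *For every solvable problem (1.1) in $R^n$ with a continuous weakly co-coercive $f$, and every $x^1\in C$, Algorithm 1 with normalized steps either stops at a solution or converges to one.*

*If (i) fails, then (ii) fails for the Lipschitz gradient of a convex function on $C=R^n$ with a compact set of minimizers.*

**Proof.** That (i) implies (ii) is the standard argument of [5–7]. For a solution $z$,

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2\gamma_k\langle f(x^k),x^k-z\rangle+\rho_k^2,$$

and the inner product is nonnegative. So $\|x^k-z\|$ converges, $\sum\gamma_k=\infty$, and some accumulation point $\bar x$ satisfies $\langle f(\bar x),\bar x-z\rangle=0$. Weak co-coercivity gives $f(\bar x)=f(z)$, whence $\bar x$ is a solution. Taking $z=\bar x$ proves convergence.

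Now let $\sum\rho_k^2=\infty$. It is enough to work in the plane, since for further variables we can add their squares to the potential and start them at zero. Write $x=(u,y)$ and $S=[-1,1]\times\{0\}$. For a sign sequence $\omega=(\omega_i)_{i\ge1}$, put

$$K_i=\operatorname{conv}\{(\pm1,0),(\omega_i/2,\pm2^{-i})\},\qquad v_i(x)=x-P_{K_i}(x),\qquad f=\sum_{i\ge1}2^{-i}v_i.$$

Then $f$ is co-coercive with constant 1. It is the gradient of $\sum2^{-i-1}\operatorname{dist}[\cdot,K_i]^2$, whose set of minimizers is $S$. Off $S$, write $f/\|f\|=\hat f=(\hat f_u,\hat f_y)$. By [4, Theorem 2.2], the normalized subgradient method with $\rho_k\to0$ and $\sum\rho_k=\infty$ either stops or approaches the set of minimizers, provided this set is nonempty and bounded. Thus $\operatorname{dist}[x^k,S]\to0$ for every infinite run.

*Eventually constant signs.* Suppose that $\omega_i=-1$ for all large $i$. We claim that every infinite run has $u^k<-1/4$ infinitely often.

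Let $x\notin S$ be close to $S$, with $u\ge-1/4$. For each $i$, either $x\in K_i$ or the first coordinate of $P_{K_i}(x)$ exceeds $\omega_i/2$. For the finitely many $i$ with $\omega_i=1$, this uses the fact that $[-1/4,3/4]\times\{0\}$ is interior to $K_i$. So the first coordinate of $v_i$ is at least $2^{-i-1}\|v_i\|$.

If $y\ne0$, let $i_*$ be the least index with $2^{-i_*}\le|y|/2$. Then $\|v_i\|\le\operatorname{dist}[x,S]\le2\|v_{i_*}\|$ for all $i$. Hence $\|f\|\le3\sum_{i\le i_*}2^{-i}\|v_i\|$, and

$$\hat f_u\ge|y|/24.\tag{5.1}$$

This inequality also holds when $y=0$.

Suppose that $u^k\ge-1/4$ for all large $k$. Then (5.1) shows that $\sum\rho_k|\hat f_u(x^k)|$ and $\sum\rho_k|y^k|$ are finite. Summing the identity

$$(y^{k+1})^2=(y^k)^2-2\rho_ky^k\hat f_y(x^k)+\rho_k^2\big(1-\hat f_u(x^k)^2\big)$$

now gives $\sum\rho_k^2<\infty$, a contradiction. This proves the claim. Symmetrically, if $\omega_i=1$ for all large $i$, then $u^k>1/4$ infinitely often.

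*Infinite runs.* The map $\hat f$ is locally Lipschitz off $S$. At each point of differentiability, $\det(I-\rho D\hat f)$ vanishes for at most two values of $\rho$. So it vanishes on a set of positive measure for only countably many $\rho$.

There are only countably many eventually constant $\omega$. After multiplying all $\rho_k$ by one suitable factor, which amounts to dilating the example, we may therefore assume that no $\rho_k$ is exceptional for any such $\omega$. By the area formula, preimages of null sets under the maps $x\mapsto x-\rho_k\hat f(x)$ are null. Hence, for eventually constant $\omega$, almost every starting point gives an infinite run.

*Conclusion.* Give $R^2\times\{-1,1\}^{\mathbb N}$ the product topology. Let $O_N^\pm$ consist of the pairs $(x^1,\omega)$ for which there is $k\ge N$ with $x^1,\dots,x^k\notin S$ and $\pm u^k>1/4$. These sets are open, because $f$ depends continuously on $(x,\omega)$. They are dense by the preceding two parts. By Baire's theorem they have a common point, and its run is infinite and does not converge. □

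For general convex problems in $R^n$ with $n\ge3$, Theorems 2.1 and 4.2 place the critical exponent of Algorithm 1 between $\frac12-\frac1n$ and $\frac12-\frac1{7n^2}$. Its exact value remains open. Our positive results also use the convex potential in an essential way. They do not settle whether Theorem 5.1 extends, for the relaxed algorithm, to weakly co-coercive mappings that are not gradients.
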